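# On the $\varepsilon^{-2/3}$ complexity of minimizing the maximum eigenvalue function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest eigenvalue of $A_0+\mathcal{A}x$, where $\mathcal{A}x=\sum_j x_jA_j$. Smoothing and mirror-prox methods reach accuracy $\varepsilon$ with about $1/\varepsilon$ applications of $\mathcal{A}$ and of its adjoint. We prove that $\varepsilon^{-2/3}$ applications suffice, up to logarithmic factors, in two settings: on the simplex when $\|A_j\|\le1$, and on the unit ball when $\|\sum_jA_j^2\|\le1$. The exponent is optimal for deterministic methods. This count excludes some auxiliary convex problems, which are assumed to be solved exactly. We then give a second-order method which needs only linear algebra. When $\|\mathcal{A}x\|\le\|x\|$, it comes within $\varepsilon$ of the best value on the unit ball after $\varepsilon^{-2/3}$ Newton steps, again up to logarithmic factors. No strict complementarity, transversality or spectral gap is assumed.

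**Key words.** eigenvalue optimization – semidefinite programming – oracle complexity – bundle methods – second-order methods

## 1. Introduction

### 1.1. Overview

Every semidefinite program whose feasible matrices have a fixed trace is dual to the minimization of a largest eigenvalue [8]. We study the problem

$$(P)\qquad \min_{x\in\mathcal X} f(x):=\lambda_1(A(x)),\qquad A(x):=A_0+\mathcal{A}x,\quad \mathcal{A}x:=\sum_{j=1}^m x_jA_j ,$$

where the $A_j$ are symmetric of order $n$. With spectral norms, put

$$\kappa:=\max_{\|d\|=1}\|\mathcal{A}d\|,\qquad \nu:=\Big\|\sum_{j=1}^m A_j^2\Big\|^{1/2}.$$

Then $\kappa\le\nu\le\sqrt m\,\kappa$. When the variables are the diagonal entries of the matrix, $\kappa=\nu=1$. We consider two settings, each with a known constant $L$:

- **(S)** $\mathcal X$ is the unit simplex and $\max_{j\ge1}\|A_j\|\le L$;
- **(E)** $\mathcal X$ is the Euclidean ball of radius $R$ about $0$ and $\nu R\le L$.

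Setting (S) is the normalized semidefinite feasibility problem. The matrix $A_0$ is known and arbitrary.

Interior-point methods [20, 23] solve $(P)$ to high accuracy, with iteration bounds that grow as a power of the dimensions. Nonsmooth methods work with the eigenvectors of the almost maximal eigenvalues [5, 8]. Oustry [21] combined such a method with Overton's second-order step [22]. He obtained global convergence and, under regularity assumptions, a quadratic local rate; see also [7]. His global bound gains nothing from the second-order step. This leaves open whether curvature can reduce the *total* complexity of $(P)$.

To our knowledge, the best previous bounds which are logarithmic in the dimensions are those of Nemirovski [18] and Nesterov [19]. They are $\tilde O(L/\varepsilon)$ iterations in (S) and $\tilde O(\kappa R/\varepsilon)$ in (E), where $\tilde O$ hides logarithmic factors. An iteration consists of $O(1)$ spectral decompositions and $O(1)$ *queries*, a query being the evaluation of a pair $(\mathcal{A}x,\mathcal{A}^*Y)$. We prove the following, in exact arithmetic.

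1. In (S) and (E), $\tilde O((L/\varepsilon)^{2/3})$ queries give a primal-dual pair with gap at most $\varepsilon$ (Theorem 1). Only queries are counted here.
2. A point $x\in\mathbb R^m$ with $f(x)\le\min_{\|x'\|\le R}f(x')+\varepsilon$ is found in $\tilde O((\kappa R/\varepsilon)^{2/3})$ Newton steps (Theorem 2). With conjugate gradients, this costs as much as $\tilde O((\kappa R/\varepsilon)^{2/9}(\nu R/\varepsilon)^{2/3})$ iterations of [19] (Corollary 1). When $\nu=O(\kappa)$, the exponent of the total work thus falls from $1$ to $8/9$.
3. Deterministic methods need $\Omega((L/\varepsilon)^{2/3})$ queries in (S) and (E), and $\Omega(\kappa R/\varepsilon)$ queries if only $\kappa$ is bounded (Theorem 3).

For *diagonal* matrices, much of this is known. Karmarkar, O'Carroll and Sidford broke the $1/\varepsilon$ query bound for matrix games in [10]. They reached $\varepsilon^{-2/3}$ in [11], matching lower bounds of Kornowski and Shamir [12]. Carmon et al. [4] obtained $\varepsilon^{-2/3}$ linear systems for $\ell_\infty$ regression, and [15] treats maxima of Euclidean norms.

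Those upper bounds rest on multiplicative stability: a bounded change in the exponents changes each weight, or the Hessian, by a bounded factor. Matrices do not have this property. If $X=\operatorname{diag}(0,-s)$ and $H=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the last diagonal entry of $e^{X}$ is $e^{-s}$, whereas that of $e^{X+H}$ has order $s^{-2}$.

We use two substitutes. For Theorem 1, we work with the square root of the dual matrix, so that the neglected terms are cubic. We learn a model of $\mathcal A$ by projections in a metric which increases in the semidefinite order. For Theorem 2, we compare a function with its Hessian along one line at a time. On a line, a theorem of Heinävaara [6] reduces the comparison to scalars. A related property of $\ln\operatorname{tr}\exp$ appears in [14].

Several tools are borrowed. Dyadic anchors, and the principle that a failed step pays for a model update, come from [10, 11]. Learning a Jacobian within an extragradient method also appears in [9], and our step-size rule follows [16]. The outer loop of Sect. 5 is ball acceleration [4] with the damping of [3].

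Sect. 2 estimates the error of an operator model, and Sect. 3 derives the query bound. Sect. 4 contains the second-order analysis, and Sect. 5 the Newton method. The lower bounds are in Sect. 6.

### 1.2. Basic notation and terminology

- $\mathcal S_n$: symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the semidefinite order $\preceq$
- $\|X\|$, $\|X\|_F$, $\|X\|_1$: spectral, Frobenius and trace norms
- $\|x\|$: Euclidean norm of a vector
- $\|x\|_{\mathcal X}$: the $\ell_1$ norm in (S), the Euclidean norm in (E)
- $\mathcal C_n:=\{Y\succeq0:\operatorname{tr}Y=1\}$: the spectraplex
- $\mathcal A^*Y:=(\langle A_j,Y\rangle)_{j=1}^m$
- $\delta_\mu\lambda_1(X)$: the matrices of $\mathcal C_n$ whose range lies in the span of the eigenvectors of $X$ with eigenvalue above $\lambda_1(X)-\mu$, as in [21]
- $s_+:=\max\{s,0\}$

Scalar functions act on vectors entrywise and on symmetric matrices spectrally. An *operator* $\mathcal B$ is a linear map $d\mapsto\sum_jd_jB_j$ from $\mathbb R^m$ to $\mathcal S_n$.

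## 2. First-order analysis

In Sects. 2 and 3 we scale the data so that $L=1$, and $R=1$ in (E).

### 2.1. Square-root coordinates

Let $Z:=\mathcal X\times\mathcal C_n$. For $z=(x,Y)$ and an operator $\mathcal B$, set

$$g(z):=(\mathcal A^*Y,-A(x)),\qquad G_{\mathcal B}(z):=(\mathcal B^*Y,-\mathcal Bx).$$

One query evaluates $g$. For $u=(x_u,Y_u)\in Z$ we have

$$\langle g(z),z-u\rangle=\langle Y_u,A(x)\rangle-\langle Y,A(x_u)\rangle. \tag{1}$$

This is nonnegative when $u$ is a saddle point of $\langle Y,A(x)\rangle$ on $Z$.

Define $h(z):=h_{\mathcal X}(x)+\operatorname{tr}(Y\ln Y)$, where $h_{\mathcal X}(x)=\sum_jx_j\ln x_j$ in (S) and $h_{\mathcal X}(x)=\frac12\|x\|^2$ in (E). For $\theta\in\mathbb R^m\times\mathcal S_n$, let $z(\theta)$ be the maximizer of $\langle\theta,\cdot\rangle-h$ on $Z$, and let $h^*(\theta)$ be the maximum. Put

$$D(z,\theta):=h(z)+h^*(\theta)-\langle\theta,z\rangle,\qquad \Theta:=1+\ln(mn).$$

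The function $D$ is nonnegative and convex in $\theta$, and $D(z,0)\le\Theta$ on $Z$.

We measure distances by

$$\operatorname{dist}^2(z,z'):=\|Y^{1/2}-Y'^{1/2}\|_F^2+\begin{cases}\|\sqrt x-\sqrt{x'}\|^2&\text{in (S)},\\ \frac12\|x-x'\|^2&\text{in (E)}.\end{cases}$$

Each of the two terms is at most $2$.

**Lemma 1.** *For all $u,z\in Z$ and all $\theta,\theta'$,*

$$D(z,\theta)\ge\operatorname{dist}^2(z,z(\theta)), \tag{2}$$

$$\langle\theta'-\theta,u-z\rangle=D(u,\theta)-D(u,\theta')-D(z,\theta)+D(z,\theta'). \tag{3}$$

*Proof.* Identity (3) follows by expanding its right-hand side.

For (2), let $Y=\sum_ip_iu_iu_i^T$ and $Y'=\sum_jq_jw_jw_j^T$ be spectral decompositions of the matrix parts of $z$ and $z(\theta)$. The matrix $c_{ij}:=(u_i^Tw_j)^2$ is doubly stochastic. Using $\ln s\ge2(1-s^{-1/2})$, the matrix part of $D$ is

$$\sum_{i,j}c_{ij}\,p_i\ln\frac{p_i}{q_j}\ \ge\ 2-2\sum_{i,j}c_{ij}\sqrt{p_iq_j}\ =\ \|Y^{1/2}-Y'^{1/2}\|_F^2 .$$

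The vector part is the diagonal case of this computation in (S). In (E) it follows from strong convexity. □

### 2.2. Models of the operator

Let $\mathcal K$ be the set of operators $\mathcal B$ with $\max_j\|B_j\|\le1$ in (S), and with $\sum_jB_j^2\preceq I$ in (E). It is the unit ball of a norm, and it contains $\mathcal A$. For $\mathcal B\in2\mathcal K$ we have

$$|\langle V,\mathcal Bd\rangle|\le2\,\|V\|_1\|d\|_{\mathcal X}. \tag{4}$$

In (E) this follows from $\|(\mathcal Bd)q\|\le\|d\|(\sum_j\|B_jq\|^2)^{1/2}$.

An *envelope* is a pair $(\bar x,\bar Y)$ with $\bar x>0$ and $\bar Y\succ0$. In (E) we always take $\bar x=(1,\dots,1)$. The envelope *covers* $(x,Y)$ if $Y\preceq\bar Y$ and, in (S), $x\le\bar x$. It defines a Euclidean norm on operators:

$$\|\mathcal B\|_{\rm env}^2:=\sum_j\bar x_j\operatorname{tr}(B_j\bar YB_j).$$

The next result says that an extragradient step sees the error of a model only through this norm, up to cubic terms.

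**Proposition 1.** *Let $\zeta,z',z''\in Z$, and suppose that the envelope covers $\zeta$. Set $r_1:=\operatorname{dist}(z',\zeta)$ and $r_2:=\operatorname{dist}(z',z'')$. The three points determine a linear form $\ell$ on operators, whose value $\ell(\mathcal A)$ costs two queries, such that*

$$|\ell(\mathcal B)|\le8r_1r_2\|\mathcal B\|_{\rm env}\quad\text{for every }\mathcal B, \tag{5}$$

$$\big|\langle G_{\mathcal B}(z'-\zeta),z'-z''\rangle-\ell(\mathcal B)\big|\le32\,r_1\big(\tfrac14r_1^2+r_2^2\big)\quad\text{for }\mathcal B\in2\mathcal K. \tag{6}$$

*Proof.* Write $\zeta=(x,Y)$, $z'=(x',Y')$ and $z''=(x'',Y'')$. The square roots $W,W',W''$ of $Y,Y',Y''$ have Frobenius norm $1$. Put

$$\Delta_1:=W'-W,\qquad \Delta_2:=W'-W'',\qquad V_i:=W\Delta_i+\Delta_iW.$$

Then $Y'-Y=V_1+P_1$ and $Y'-Y''=V_2+P_2$, where

$$P_1=\Delta_1^2,\qquad P_2=\Delta_1\Delta_2+\Delta_2\Delta_1-\Delta_2^2 .$$

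We also have $Y'-Y=W'\Delta_1+\Delta_1W$ and $Y'-Y''=W'\Delta_2+\Delta_2W''$. The inequality $\|UV\|_1\le\|U\|_F\|V\|_F$ therefore gives

$$\begin{gathered}\|V_1\|_1,\ \|Y'-Y\|_1\le2r_1,\qquad \|V_2\|_1,\ \|Y'-Y''\|_1\le2r_2,\\ \|P_1\|_1\le r_1^2,\qquad \|P_2\|_1\le2r_1r_2+r_2^2 .\end{gathered} \tag{7}$$

Decompose likewise $x'-x=d_1+e_1$ and $x'-x''=d_2+e_2$. In (S) take the entrywise products $d_1=2\sqrt x(\sqrt{x'}-\sqrt x)$ and $d_2=2\sqrt x(\sqrt{x'}-\sqrt{x''})$. In (E) take $e_1=e_2=0$. In both cases the analogues of (7) hold in $\|\cdot\|_{\mathcal X}$, and $\sum_j(d_i)_j^2/\bar x_j\le4r_i^2$. Define

$$\ell(\mathcal B):=\langle V_1,\mathcal Bd_2\rangle-\langle V_2,\mathcal Bd_1\rangle .$$

Since $W^2\preceq\bar Y$, the Cauchy–Schwarz inequality gives

$$|\langle V_i,\mathcal Bd_k\rangle|\le2r_i\sum_j|(d_k)_j|\,\|WB_j\|_F\le4r_ir_k\|\mathcal B\|_{\rm env}.$$

This proves (5).

The scalar product in (6) equals $\langle Y'-Y,\mathcal B(x'-x'')\rangle-\langle Y'-Y'',\mathcal B(x'-x)\rangle$. Subtracting $\ell(\mathcal B)$ leaves

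$$\langle P_1,\mathcal B(x'-x'')\rangle+\langle V_1,\mathcal Be_2\rangle-\langle P_2,\mathcal B(x'-x)\rangle-\langle V_2,\mathcal Be_1\rangle .$$

By (4) and (7), its absolute value is at most $24r_1^2r_2+8r_1r_2^2$. Both $r_1r_2$ and $r_2^2$ are at most $\frac14r_1^2+r_2^2$, and (6) follows. □

## 3. First-order algorithm

As in a bundle method, each trial point leads to a serious step or to a null step. A null step improves a model $\mathcal M\in\mathcal K$ of the operator $\mathcal A$.

### 3.1. Anchors and envelopes

Let $0<\varepsilon\le1$, and let $K$ be the least positive integer with $2^K\ge64(K+1)\Theta\,\varepsilon^{-2/3}$. Set

$$T:=2^K,\qquad \Xi:=(K+1)\Theta,\qquad \tau:=256\sqrt{\Xi/T}.$$

The serious steps are numbered $t=0,\dots,T-1$, and step $t$ produces an element $\theta_t$.

For $0\le k\le K$, divide these numbers into consecutive *blocks of level $k$*, each of length $2^k$. At time $t$, the *anchor* $\theta^k$ is the mean of the $\theta_s$ over the block of level $k$ preceding the one that contains $t$. It is $0$ during the first block. Thus $\theta^k$ is constant on each block of level $k$, and $\theta^K=0$. Put

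$$a^k:=z(\theta^k),\qquad \beta:=\sum_{k=0}^K2^{-k}\in[1,2],\qquad \bar\theta:=\frac1\beta\sum_{k=0}^K2^{-k}\theta^k .$$

We write $a_s^k$ for the value of $a^k$ at time $s$.

Let $W^k$ be the square root of the matrix part of $a^k$. Start with $\bar Y=(K+1)I/n$. Whenever a block of level $k<K$ begins, and after all anchors have been updated, add $(K+1)(W^k-W^{k+1})^2$ to $\bar Y$. In (S), build $\bar x$ in the same way from the square roots of the vector parts, starting with $\bar x_j=(K+1)/m$.

The envelope never decreases, and it always covers $a^0$. Indeed,

$$W^0=I/\sqrt n+\sum_{k<K}(W^k-W^{k+1}),$$

and any $K+1$ symmetric matrices satisfy $(\sum_k\Delta_k)^2\preceq(K+1)\sum_k\Delta_k^2$.

### 3.2. The algorithm

Put $\zeta:=a^0=(x_\zeta,Y_\zeta)$. For $\eta\ge0$, the *trial point* $z'(\eta)$ solves

$$z'=z(\theta'),\qquad \theta'=\bar\theta-\eta\big[g(\zeta)+G_{\mathcal M}(z'-\zeta)\big]. \tag{8}$$

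With $\bar\theta=(\bar\theta_x,\bar\theta_Y)$, these are the saddle-point conditions on $Z$ for

$$h_{\mathcal X}(x)-\operatorname{tr}(Y\ln Y)+\langle\eta\mathcal A^*Y_\zeta-\bar\theta_x,x\rangle+\langle\eta A(x_\zeta)+\bar\theta_Y,Y\rangle+\eta\langle Y-Y_\zeta,\mathcal M(x-x_\zeta)\rangle .$$

This function is continuous, strictly convex in $x$ and strictly concave in $Y$. Hence $z'(\eta)$ exists, is unique, and is continuous in $\eta$. Once $g(\zeta)$ is known, computing it needs no query.

**Algorithm 1.**

*Step 0 (Initialization).* Set $t=0$ and $\mathcal M=0$.

*Step 1 (Anchors).* Update the anchors and the envelope. Compute $g(\zeta)$.

*Step 2 (Trial point).* If $\operatorname{dist}(z'(1/\tau),\zeta)\le\tau/64$, take $\eta=1/\tau$. Otherwise take $\eta<1/\tau$ such that
$$1/128\le\eta\operatorname{dist}(z'(\eta),\zeta)\le1/64;$$
it exists by continuity. Set $z'=z'(\eta)$ and $\theta''=\bar\theta-\eta\,g(z')$.

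*Step 3 (Serious step).* If
$$D(z',\theta'')\le\tfrac14\operatorname{dist}^2(z',\zeta), \tag{9}$$
record $(z_t,\theta_t,\eta_t)=(z',\theta'',\eta)$ and increase $t$ by one. Then stop if $t=T$, and go to Step 1 if not.

*Step 4 (Null step).* If (9) fails, let $\ell$ be the form of Proposition 1 for $z''=z(\theta'')$. Replace $\mathcal M$ by its projection, in $\|\cdot\|_{\rm env}$, onto $\{\mathcal B\in\mathcal K:\ell(\mathcal B)=\ell(\mathcal A)\}$. Go to Step 2.

The output is $(\hat x,\hat Y):=\sum_t\eta_tz_t/\sum_t\eta_t$. □

### 3.3. Number of queries

**Lemma 2.** *After any number $t$ of serious steps, and for every $u\in Z$,*

$$\beta\sum_{s<t}\eta_s\langle g(z_s),z_s-u\rangle+\tfrac12S_t\le\Xi,\qquad S_t:=\sum_{s<t}\sum_{k=0}^K2^{-k}\operatorname{dist}^2(z_s,a_s^k). \tag{10}$$

*In particular $S_t\le2\Xi$.*

*Proof.* At time $s$ we have $\sum_k2^{-k}(\theta_s-\theta^k)=-\beta\eta_sg(z_s)$. By (3),

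$$\beta\eta_s\langle g(z_s),z_s-u\rangle=\sum_k2^{-k}\big[D(u,\theta^k)-D(u,\theta_s)\big]-\sum_k2^{-k}D(z_s,\theta^k)+\beta D(z_s,\theta_s).$$

By (2), (9) and $\beta\le2$, the last two terms together are at most $-\frac12\sum_k2^{-k}\operatorname{dist}^2(z_s,a_s^k)$.

Now fix $k$ and sum the bracketed terms over $s$. Since $D(u,\cdot)$ is convex, a completed block contributes at most $D(u,\theta^k)-D(u,\theta^k_{\rm next})$, where $\theta^k_{\rm next}$ is the mean of the $\theta_s$ over that block. An unfinished block contributes at most $D(u,\theta^k)$. The sum telescopes to at most $D(u,0)\le\Theta$. Summing over $k$ gives (10).

For the last claim, take for $u$ a saddle point and use (1). □

**Lemma 3.** *Throughout the run, $\operatorname{tr}\bar Y\le E:=14(K+1)\Xi$. In (S), also $\|\bar x\|_1\le E$.*

*Proof.* Let $B$ be a completed block of level $k<K$. Both $a^k$ and $a^{k+1}$ are constant on $B$. Averaging the triangle inequality over $B$ gives

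$$\operatorname{dist}^2(a^k,a^{k+1})\le2\cdot2^{-k}\sum_{s\in B}\big[\operatorname{dist}^2(z_s,a^k)+\operatorname{dist}^2(z_s,a^{k+1})\big].$$

The sum over all such blocks is at most $6S_t\le12\Xi$.

At most $K$ blocks of level below $K$ have begun and are unfinished, and for each of them $\|W^k-W^{k+1}\|_F^2\le2$. Hence

$$\operatorname{tr}\bar Y\le(K+1)(1+2K+12\Xi)\le E.$$

The same count applies to $\bar x$. □

**Theorem 1.** *In (S) and (E), for $0<\varepsilon\le L$, Algorithm 1 applied to the scaled data returns $\hat x\in\mathcal X$ and $\hat Y\in\mathcal C_n$ with*

$$\lambda_1(A(\hat x))-\min_{x\in\mathcal X}\langle\hat Y,A(x)\rangle\le\varepsilon .$$

*With $\Theta=1+\ln(mn)$ and $K=O(\ln(2\Theta L/\varepsilon))$, the number of queries is*

$$O\big(\Theta^2K^4(L/\varepsilon)^{2/3}\big)\ \text{ in (S)},\qquad O\big(\Theta K^2(L/\varepsilon)^{2/3}\big)\ \text{ in (E)}.$$

*Proof.* Let $\mathcal B:=\mathcal A-\mathcal M\in2\mathcal K$ and $\Psi:=\|\mathcal B\|_{\rm env}^2$.

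[*Effect of a null step*] Put $Q:=\frac14r_1^2+r_2^2$, with the notation of Proposition 1. We have $\theta''-\theta'=-\eta\,G_{\mathcal B}(z'-\zeta)$. By (3), (2) and the failure of (9),

$$\eta\langle G_{\mathcal B}(z'-\zeta),z'-z''\rangle=D(z',\theta'')+D(z'',\theta')>Q .$$

Step 2 ensures $\eta r_1\le1/64$. So (6) yields

$$\eta\,\ell(\mathcal B)>Q/2\ge r_1r_2/2.$$

By (5), we have $r_1r_2>0$, and the distance from $\mathcal M$ to the hyperplane $\{\ell=\ell(\mathcal A)\}$ exceeds $1/(16\eta)\ge\tau/16$. Step 4 projects onto a closed convex subset of this hyperplane which contains $\mathcal A$. It therefore decreases $\Psi$ by at least $\tau^2/256$.

[*Number of null steps*] Only the growth of the envelope can increase $\Psi$. In (S), each matrix $\bar x_j\bar Y$ increases in the semidefinite order, and $B_j^2\preceq4I$. Thus $\Psi$ increases by at most four times the increase of $\|\bar x\|_1\operatorname{tr}\bar Y$. By Lemma 3, the initial value of $\Psi$ and all its increases add up to at most $4E^2$. In (E), we have $\sum_jB_j^2\preceq4I$, and the corresponding total is at most $4E$.

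Hence the number of null steps is at most

$$\frac{1024E^2}{\tau^2}\le4(K+1)^2\,\Xi\,T\ \text{ in (S)},\qquad \frac{1024E}{\tau^2}\le(K+1)T\ \text{ in (E)}.$$

The algorithm therefore stops. Each step uses $O(1)$ queries and $T=O(K\Theta\,\varepsilon^{-2/3})$, which gives the stated counts.

[*Accuracy*] A serious step with $\eta_t<1/\tau$ has $\operatorname{dist}(z_t,a_t^0)\ge\tau/128$. By Lemma 2 there are at most $2\Xi(128/\tau)^2=T/2$ such steps. Thus $\sum_t\eta_t\ge T/(2\tau)$. By (1) and (10), every $u\in Z$ satisfies

$$\langle Y_u,A(\hat x)\rangle-\langle\hat Y,A(x_u)\rangle\le\frac{2\tau\Xi}{T}=512\,(\Xi/T)^{3/2}\le\varepsilon .$$

Maximizing over $u$ completes the proof. □

*Remark 1.* Theorem 1 does not bound running time. Steps 2 and 4 are convex problems with explicit data, but the model $\mathcal M$ is as large as $\mathcal A$. The method of the next two sections has no such auxiliary problems.

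## 4. Second-order analysis

We return to unscaled data.

### 4.1. A smoothing carried by the almost maximal eigenvalues

Fix $\mu>0$ and an integer $p\ge3$. Let $\varphi(s):=\frac\mu p(s/\mu)_+^p$ and $\psi:=\varphi'$, and define

$$\Lambda(X):=\min_{t\in\mathbb R}\big\{t+\operatorname{tr}\varphi(X-tI)\big\}.$$

The minimizer $t=t(X)$ is the unique root of $\operatorname{tr}\psi(X-tI)=1$. Hence $\lambda_1(X)-\mu\le t<\lambda_1(X)$.

Let $(\lambda_i,q_i)$ be orthonormal eigenpairs of $X$, and put $s_i:=\lambda_i-t$. The function $\operatorname{tr}\varphi$ is convex and $C^2$ [13]. Its Hessian form at $X-tI$ is

$$Q(H):=\sum_{i,j}\frac{\psi(s_i)-\psi(s_j)}{s_i-s_j}\,(q_i^THq_j)^2, \tag{11}$$

where the quotient means $\psi'(s_i)$ if $s_i=s_j$.

**Proposition 2.** *The function $\Lambda$ is convex and $C^2$, and $\lambda_1-\mu\le\Lambda\le\lambda_1$. Moreover*

$$\nabla\Lambda(X)=\psi(X-tI)\in\delta_\mu\lambda_1(X),\qquad \nabla^2\Lambda(X)[H,H]=\min_{c\in\mathbb R}Q(H-cI).$$

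*Proof.* Partial minimization preserves convexity. We have $\Lambda(X)\ge t(X)\ge\lambda_1(X)-\mu$, and the choice $t=\lambda_1(X)$ gives $\Lambda(X)\le\lambda_1(X)$.

Since $\operatorname{tr}\psi'(X-tI)>0$, the implicit function theorem shows that $t(\cdot)$ is $C^1$. The two formulas follow by differentiation. The gradient is positive semidefinite, has trace one, and vanishes on the $q_i$ with $\lambda_i\le t$. □

*Remark 2.* In (11), the pairs with $s_i,s_j\le0$ contribute nothing. Let $\Pi$ be the projector on the span of the $q_j$ with $s_j\le0$. The mixed pairs contribute

$$2\sum_{s_i>0}\psi(s_i)\,q_i^TH\Pi(\lambda_iI-X)^\dagger\Pi Hq_i .$$

This is the $\mathcal U$-Hessian of [21, Theorem 11], with $\lambda_i$ in place of $\lambda_1$. So only eigenpairs within $\mu$ of the top, and linear solves with shifts of $X$, are needed.

### 4.2. Development along a line

We use the following result. It is the main theorem of [6], applied to the function $s_+^p$.

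**Fact** (Heinävaara [6]). *For $S,H\in\mathcal S_n$ and $p>0$, there is a positive measure $\pi$ on $\mathbb R^2$ such that*

$$\operatorname{tr}(\alpha S+\gamma H)_+^p=\int(\alpha a+\gamma b)_+^p\,d\pi(a,b)\quad\text{for all }\alpha,\gamma\in\mathbb R .$$

**Proposition 3.** *For $X,H\in\mathcal S_n$, put $e:=\mu n(6p\|H\|/\mu)^p$. Then*

$$\tfrac14\nabla^2\Lambda(X)[H,H]-e\ \le\ \Lambda(X+H)-\Lambda(X)-\langle\nabla\Lambda(X),H\rangle\ \le\ \nabla^2\Lambda(X)[H,H]+e .$$

*Proof.* [*Scalars*] Put

$$\omega(a,b):=\varphi(a+b)-\varphi(a)-\varphi'(a)b=b^2\int_0^1(1-s)\varphi''(a+sb)\,ds.$$

If $|b|\le|a|/(2p)$, then $\varphi''(a+sb)$ lies between $\frac12\varphi''(a)$ and $2\varphi''(a)$. Otherwise $|a+sb|\le3p|b|$ for $s\in[0,1]$, so both $\omega(a,b)$ and $\varphi''(a)b^2$ lie in $[0,\mu(3p|b|/\mu)^p]$. In both cases,

$$\tfrac14\varphi''(a)b^2-\mu(3p|b|/\mu)^p\le\omega(a,b)\le\varphi''(a)b^2+\mu(3p|b|/\mu)^p .$$

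[*Matrices*] Apply the Fact to $S=X-t(X)I$ and $H$. It gives $\int|a|^pd\pi=\operatorname{tr}|S|^p$ and $\int|b|^pd\pi=\operatorname{tr}|H|^p$. By dominated convergence, the identity $\operatorname{tr}\varphi(S+sH)=\int\varphi(a+sb)\,d\pi$ can be differentiated twice at $s=0$.

Set $\omega(H):=\operatorname{tr}\varphi(S+H)-\operatorname{tr}\varphi(S)-\langle\psi(S),H\rangle$. Integrating the scalar bounds gives, for every $H$,

$$\tfrac14Q(H)-\mu n(3p\|H\|/\mu)^p\le\omega(H)\le Q(H)+\mu n(3p\|H\|/\mu)^p . \tag{12}$$

[*Minimization over the shift*] Since $\operatorname{tr}\psi(S)=1$, the middle term of the proposition equals $\min_c\omega(H-cI)$. This minimum is attained at $c=t(X+H)-t(X)$, and $|c|\le\|H\|$ by Weyl's inequalities.

The minimum of $Q(H-cI)$ is attained at a weighted mean $c$ of the numbers $q_i^THq_i$, so again $|c|\le\|H\|$.

Apply the left inequality of (12) to $H-cI$ with the first value of $c$, and the right inequality with the second. In both cases $\|H-cI\|\le2\|H\|$. □

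Proposition 3 never compares Hessians at two different points. This is enough for a method which recomputes its Hessian at every step.

## 5. Global second-order algorithm

Assume $\chi:=\kappa R/\varepsilon\ge1$. A known upper bound may replace $\kappa$ throughout. Set $\mu:=\varepsilon/2$. Let $p\ge3$ be the least integer such that

$$2^p\ge nN,\qquad\text{where } N:=\big\lceil(96p\chi)^{2/3}\big\rceil .$$

Then $p=O(\ln(2n\chi))$. In this section we put

$$F:=\Lambda\circ A,\qquad \rho:=\frac R{N^{3/2}},\qquad T:=4N+\lceil N\ln(8\chi)\rceil,\qquad \xi:=\frac R{4NT},\qquad \sigma_{\min}:=\frac{\mu N^2}{4R^2}.$$

The function $F$ is $\kappa$-Lipschitz, and $\xi\le\rho/16$.

### 5.1. Proximal step

For a center $y$ and $\sigma\ge\sigma_{\min}$, let $F_\sigma:=F+\frac\sigma2\|\cdot-y\|^2$. At a point $x$, denote its gradient by $g$ and its Hessian by $P$. A *Newton step* replaces $x$ by $x+d/2$, where

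$$d^TPd=-g^Td\ \ge\ \tfrac12\,g^TP^{-1}g. \tag{13}$$

The exact direction $d=-P^{-1}g$ qualifies.

**Lemma 4.** *If $\Delta:=F_\sigma(x)-\min F_\sigma\le3\sigma\rho^2$, a Newton step reduces $\Delta$ by at least $\Delta/8$.*

*Proof.* We have $24p\kappa\rho/\mu\le\frac12$. For $\|u\|\le4\rho$ and $H=\mathcal Au$, the error term of Proposition 3 therefore satisfies

$$e\le\mu n2^{-p}\frac{\|u\|^2}{16\rho^2}\le\frac{\sigma_{\min}}4\|u\|^2 .$$

Consequently

$$\tfrac14u^TPu\le F_\sigma(x+u)-F_\sigma(x)-g^Tu\le u^TPu\qquad\text{for }\|u\|\le4\rho. \tag{14}$$

By strong convexity, the minimizer of $F_\sigma$ is within $\sqrt6\,\rho$ of $x$. The left inequality of (14) then gives $\Delta\le g^TP^{-1}g$.

By the right inequality, a step $sd$ with $0\le s\le\frac12$ and $s\|d\|\le4\rho$ decreases $F_\sigma$ by at least $\frac s2d^TPd$. If $\|d\|>8\rho$, the choice $s=4\rho/\|d\|$ would give a decrease of at least $2\rho\sigma\|d\|>16\sigma\rho^2$, which exceeds $\Delta$. So $s=\frac12$ is allowed, and the decrease is at least $\frac14d^TPd\ge\Delta/8$. □

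**Procedure** $\mathrm{PROX}(y,\sigma)$. Let $J\ge0$ be the least integer with $2^J\sigma\ge\kappa/\rho$. Start at $\tilde x=y$. For $j=J,J-1,\dots,0$:

- set $\sigma'=2^j\sigma$, and apply $\lceil8\ln(6\rho^2/\xi^2)\rceil$ Newton steps for $F_{\sigma'}$ to $\tilde x$;
- return $(\tilde x,\sigma')$ if $\|\tilde x-y\|\ge\rho$ or $j=0$. □

**Lemma 5.** *For $\sigma\ge\sigma_{\min}$, the procedure uses $O(\ln(2\chi)\ln T)$ Newton steps. Its output satisfies*

$$F_{\sigma'}(\tilde x)\le\min F_{\sigma'}+\tfrac12\sigma'\xi^2, \tag{15}$$

*and either $\sigma'=\sigma$ or $\|\tilde x-y\|\ge\rho$.*

*Proof.* Since $\kappa/(\rho\sigma_{\min})\le8\chi$, we have $J=O(\ln(2\chi))$. By Lemma 4, inequality (15) holds at the end of each stage, provided that the stage starts with a gap of at most $3\sigma'\rho^2$. The first stage starts with a gap of at most $\kappa^2/(2\sigma')\le\sigma'\rho^2/2$.

Consider a later stage. Let $y+e_1$ minimize $F_{2\sigma'}$ and let $y+e_2$ minimize $F_{\sigma'}$. The preceding stage did not return, so (15) gives $\|e_1\|\le\rho+\xi$. Monotonicity of $\nabla F$ gives $(2e_1-e_2)^T(e_1-e_2)\le0$, whence $\|e_2\|\le2\|e_1\|\le\frac{17}8\rho$. At the starting point $\tilde x$ of the stage,

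$$F_{\sigma'}(\tilde x)\le F_{2\sigma'}(\tilde x)\le F_{2\sigma'}(y+e_2)+\sigma'\xi^2=\min F_{\sigma'}+\tfrac12\sigma'\|e_2\|^2+\sigma'\xi^2 .$$

The last two terms add up to less than $3\sigma'\rho^2$. □

### 5.2. Global algorithm

**Algorithm 2.**

*Step 0 (Initialization).* Set $x=v=0$ and $w=R/(2\kappa)$.

*Step 1 (Center).* Set $y=(1-\frac1N)x+\frac1Nv$, $\ w'=w/(1-\frac1N)$ and $\sigma=N^2/w'$.

*Step 2 (Proximal step).* Compute $(\tilde x,\sigma')=\mathrm{PROX}(y,\sigma)$ and set $\alpha=\sigma/\sigma'$.

*Step 3 (Update).* Replace $(w,x,v)$ by
$$w^+=(1-\alpha)w+\alpha w',\qquad x^+=\frac{(1-\alpha)wx+\alpha w'\tilde x}{w^+},\qquad v^+=v+N(\tilde x-y).$$

*Step 4 (Stopping criterion).* If $w\ge2R^2/\mu$, or if $T$ iterations have been made, return the iterate $\hat x$ with the smallest value of $F$. Otherwise go to Step 1. □

In Step 1 we always have $w'\le4R^2/\mu$, so $\sigma\ge\sigma_{\min}$.

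**Theorem 2.** *Let $\chi=\kappa R/\varepsilon\ge1$. After $O(\chi^{2/3}\ln^4(2n\chi))$ Newton steps, Algorithm 2 returns a point $\hat x\in\mathbb R^m$, not necessarily in the ball, with*

$$f(\hat x)\le\min_{\|x\|\le R}f(x)+\varepsilon .$$

*Proof.* The count follows from Lemma 5 and the values of $T$, $N$ and $p$.

Fix $x^*$ with $\|x^*\|\le R$ and write $F^*:=F(x^*)$. By Proposition 2 it suffices to prove $F(\hat x)\le F^*+\mu$. We may assume that every iterate has $F(x)>F^*$. Put

$$\Phi:=w\,(F(x)-F^*)+\tfrac12\|v-x^*\|^2 .$$

Initially $\Phi\le R^2$.

In a given iteration, let $x^\circ$ minimize $F_{\sigma'}$. Set $v^\circ:=v+N(x^\circ-y)$ and $u:=(1-\frac1N)x+\frac1Nx^*$. Then $u-y=(x^*-v)/N$ and $u-x^\circ=(x^*-v^\circ)/N$. Strong convexity and (15) give

$$F(\tilde x)+\frac{\sigma'}2\|\tilde x-y\|^2\le F(u)+\frac{\sigma'}{2N^2}\big(\|v-x^*\|^2-\|v^\circ-x^*\|^2\big)+\frac{\sigma'}2\xi^2 .$$

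Subtract $F^*$ and multiply by $\alpha w'=N^2/\sigma'$. Using convexity of $F$ at $u$ and at $x^+$, we obtain

$$w^+(F(x^+)-F^*)+\tfrac12\|v^\circ-x^*\|^2\le\Phi-\tfrac12N^2\|\tilde x-y\|^2+\tfrac12N^2\xi^2 .$$

By (15), $\|v^+-v^\circ\|\le N\xi\le R$. If $\Phi\le2R^2$, the last display gives $\|v^\circ-x^*\|\le\sqrt5R$, and hence

$$\Phi^+\le\Phi-\tfrac12N^2\|\tilde x-y\|^2+4RN\xi=\Phi-\tfrac12N^2\|\tilde x-y\|^2+R^2/T .$$

By induction, $\Phi\le2R^2$ throughout, and the terms $\frac12N^2\|\tilde x-y\|^2$ add up to at most $2R^2$.

An iteration with $\alpha<1$ has $\|\tilde x-y\|\ge\rho$, so it contributes at least $R^2/(2N)$ to this sum. There are at most $4N$ such iterations. Every other iteration multiplies $w$ by at least $e^{1/N}$, and $w$ never decreases. So $w$ reaches $2R^2/\mu$ within $T$ iterations. At that point $F(x)-F^*\le2R^2/w\le\mu$. □

### 5.3. Total work

**Corollary 1.** *Let $\chi=\kappa R/\varepsilon\ge1$, and compute the Newton directions by conjugate gradients in exact arithmetic. Then Algorithm 2 needs*

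$$\tilde O\Big(\min\big\{\kappa R/\varepsilon,\ (\kappa R/\varepsilon)^{2/9}(\nu R/\varepsilon)^{2/3}\big\}\Big)$$

*queries, each accompanied by $O(n^3+m)$ arithmetic operations. It also needs $\tilde O(\chi^{2/3})$ spectral decompositions, each with one scalar equation for $t(X)$.*

*Proof.* Given the spectral decomposition of $A(x)$, formula (11) and Proposition 2 evaluate a product with $P$ by two queries and $O(n^3+m)$ operations.

The conjugate gradient iterates for $Pd=-g$, started at $0$, satisfy $d^TPd=-g^Td$. They satisfy (13) as soon as the squared error in the $P$-norm is halved.

Since $\psi'$ is convex, the quotient in (11) is at most $\frac12(\psi'(s_i)+\psi'(s_j))$. Hence

$$\nabla^2\Lambda(X)[H,H]\le Q(H)\le\sum_i\psi'(s_i)\,q_i^TH^2q_i .$$

Hölder's inequality, $\sum_i\psi(s_i)=1$ and $n\le2^p$ give $\sum_i\psi'(s_i)\le p\,n^{1/(p-1)}/\mu\le3p/\mu$. Therefore

$$\|\nabla^2F\|\le3p\kappa^2/\mu,\qquad \operatorname{tr}\nabla^2F\le3p\nu^2/\mu .$$

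By the first bound, $P$ has condition number $O(1+p\chi^2/N^2)$. So $O(1+\sqrt p\,\chi/N)$ iterations suffice.

For the second bound we use the argument of [2]. Let $\Gamma:=3p\nu^2/(\mu\sigma_{\min})$. For $k\ge1$, at most $k$ eigenvalues of $P/\sigma'$ exceed $1+\Gamma/k$. Take a residual polynomial with a root at each of them, multiplied by a Chebyshev polynomial for $[1,1+\Gamma/k]$. The linear factors have modulus at most one on this interval. So $k+O(\sqrt{1+\Gamma/k})$ iterations suffice, which is $O(1+\Gamma^{1/3})$ for $k=\lceil\Gamma^{1/3}\rceil$.

Finally, $\Gamma=O(p\,\nu^2R^2/(\varepsilon^2N^2))$. Multiply the two estimates by the number $\tilde O(N)$ of Newton steps, and use $\kappa\le\nu$. □

## 6. Lower bounds

We adapt Nemirovski's resisting oracle [17]. For diagonal matrices, bounds of the order in (i) are due to [12], up to logarithmic factors. Non-diagonal matrices allow a short proof without such factors.

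**Theorem 3.** *Let $T\ge1$ be an integer, and consider a deterministic method which makes fewer than $T$ queries. There are instances with $m\le8T$ and $n=2T+1$ on which the error $f(\hat x)-\min_{\mathcal X}f$ of its output is*

*(i) larger than $\frac13T^{-3/2}$, in (S) with $L=1$, and in (E) with $L=R=1$;*

*(ii) at least $1/(2T)$, on the unit ball with $\kappa\le1$.*

*Proof.* Take

$$A(x)=\begin{bmatrix}0&(Bx-b)^T\\Bx-b&0\end{bmatrix},\qquad B=\gamma\sum_{j=1}^Tw_j(u_j-u_{j-1})^T,\qquad b=\gamma s\,w_1 .$$

Here $u_0=0$, the $u_j\in\mathbb R^{4T}$ are orthogonal, the $w_j\in\mathbb R^{2T}$ are orthonormal, and $\gamma,s>0$. Then $f(x)=\|Bx-b\|$, and the $k$th query amounts to a pair $(Bx_k,B^Ty_k)$.

Fix $w_1$ in advance. We may suppose that exactly $T-1$ queries are made, and we regard the output as $x_T$. When $x_k$ is presented, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x_1,\dots,x_k$. For $k<T$, choose $w_{k+1}$ orthogonal to $w_1,\dots,w_k$ and to $y_1,\dots,y_k$. The answer to query $k$ then involves only vectors already chosen, so all answers agree with the final matrix $B$.

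Since $u_T^Tx_T=0$, the coordinates of $Bx_T-b$ on $w_1,\dots,w_T$ add up to $-\gamma s$. Hence

$$f(x_T)\ge\gamma s/\sqrt T,\qquad\text{whereas}\qquad f(x^*)=0\ \text{ for }\ x^*:=s\sum_ju_j/\|u_j\|^2 .$$

[*Ball*] Take unit vectors $u_j$ and $s=T^{-1/2}$, so that $\|x^*\|=1$. With $\gamma=\frac12$ we have $\kappa=\|B\|\le1$, which proves (ii). With $\gamma=1/(2\sqrt T)$ we have $\nu=\|B\|_F\le1$, which proves (i) in (E).

[*Simplex*] Write $x=x^+-x^-$. This maps the simplex of $\mathbb R^{8T}$ onto the $\ell_1$ ball of $\mathbb R^{4T}$, and the norms of the resulting matrices $A_j$ are the norms of the columns of $B$.

Choose $u_k$ as a vertex of the section of $[-1,1]^{4T}$ defined by its orthogonality conditions. There are fewer than $2T$ conditions, so at least $2T$ coordinates equal $\pm1$, and $\|u_k\|^2\ge2T$.

Take $s=(2T)^{-1/2}$ and $\gamma=1/(2\sqrt T)$. Then $\|x^*\|_1\le\sqrt{4T}\,\|x^*\|\le1$, and every column of $B$ has norm at most $2\gamma\sqrt T=1$. The error is at least $T^{-3/2}/\sqrt8$. □

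## 7. Conclusion

Up to logarithmic factors, the deterministic query complexity of maximum eigenvalue minimization in large dimension is $(L/\varepsilon)^{2/3}$ in (S) and (E). It is thus the same as for matrix games. If only $\kappa$ is bounded, deterministic methods need $\Omega(\kappa R/\varepsilon)$ queries, whereas $\tilde O((\kappa R/\varepsilon)^{2/3})$ Newton steps suffice. Second-order information of the kind used in [21] therefore improves the global iteration bound, with no regularity assumption.

Three questions remain open here. We do not know whether the exponent $2/3$ can be reached for the total work, where Corollary 1 gives $8/9$ when $\nu=O(\kappa)$. We have not shown that the number of Newton steps in Theorem 2 is optimal. Finally, our lower bounds do not cover randomized methods.
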